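# Dynamic Pricing and Shelf Rotation With Demand Learning: An Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer has one shelf and many non-perishable products. Each product has a finite stock, a finite menu of prices, and Poisson demand of unknown scale, with independent priors of finite support. The retailer continuously decides what to display, what to charge and when to stop. We show that, for every $\varepsilon>0$, a randomized policy earning a fraction $1-\varepsilon$ of the optimal expected discounted revenue can be computed in polynomial time. The polynomial is in the size of the instance, the total stock, and the spread of the sales rates around the discount rate. Its degree does not depend on $\varepsilon$, although its leading constant grows extremely fast with $1/\varepsilon$. The benchmark may switch products without limit, yet our policy displays each product only $\mathrm{poly}(1/\varepsilon)$ times. These results follow from an approximation scheme for all finite acyclic bandit superprocesses with nonnegative rewards whose actions affect rewards and discounting but not transitions.

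**Keywords:** Dynamic pricing, Bayesian demand learning, bandit superprocesses, stoppable bandits, approximation schemes.

## 1 Introduction

This paper studies a retailer whose products compete for the same shelf while their demand is still being learned. We ask whether prices and product rotation can be optimized together when the number of products is large.

Araman and Caldentey (2009) argue that the price of a non-perishable product should reflect the value of the space it occupies. They analyze one product and represent the rest of the business by a constant opportunity cost $R$, whose computation they leave aside. In a store, this cost is the value of the other products. It moves as they sell and as beliefs about them change. It also depends on the option of bringing back a product that was withdrawn. The complete dynamic program tracks a stock and a belief for every product, so its size is exponential in their number.

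Section 2 describes this problem and states our main result: under the assumptions listed in the abstract, it can be solved to any fixed relative accuracy in polynomial time. Section 3 treats known demand and explains why polynomial dependence on the accuracy should not be expected. Section 4 turns to unknown demand and reduces the problem to a class of bandit problems that we call *paced*. Section 5 gives the approximation scheme for that class, and Section 6 concludes.

Two managerial insights come out of the analysis. First, the retailer needs little flexibility. The number of times a product must be displayed depends on the desired accuracy alone, and not on the number of products, their stocks, their priors or the discount rate. Second, the idea of an opportunity cost survives. During each display, everything the retailer has learned about the other products enters through a single number. Both conclusions rest on a feature of the model of Araman and Caldentey: price determines how fast a product's sales history unfolds, but not what that history is.

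We close with related work. Single-product pricing with an unknown arrival rate is also studied by Aviv and Pazgal (2002) and Farias and Van Roy (2010). Caro and Gallien (2007) study rotation with learning at fixed prices, and Farias and Madan (2011) bound the cost of never bringing a product back. With one shelf and fixed prices, an index rule is optimal (Gittins 1979).

Pricing turns the problem into a *bandit superprocess*, in which each arm is itself a decision process. Whittle (1980) shows that an index rule remains optimal if the best action within an arm does not depend on the retirement reward. This fails here, because the best price depends on $R$. Glazebrook (1979) gives sufficient conditions for index rules in *stoppable* bandits, where one may continue an arm or commit to it. Brown and Smith (2013) give upper bounds for general superprocesses. Constant-factor algorithms are known for finite-horizon versions (Ma 2018) and for undiscounted search versions, with factors $1/2-\varepsilon$ (Bowers et al. 2025) and $1-1/e$ (Chawla et al. 2025). Policies that never return to an arm face the barrier of about $0.745$ from prophet inequalities (Hill and Kertz 1982; see also Peng and Tang 2026).

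Approximation schemes are known when each alternative is inspected once. Examples are optimal ordering in stopping problems (Fu et al. 2018, Segev and Singla 2021) and Pandora's problem with optional inspection (Fu et al. 2023, Beyhaghi and Cai 2023). The latter has inspection costs, which our theorem does not cover. Our difficulty is a different one: arms have unbounded depth and can be interleaved without limit. To our knowledge, no approximation scheme was available for the shelf problem or for discounted stoppable bandits.

We borrow several tools. Lemma 1 uses Whittle's retirement formulation and a threshold argument in the style of Samuel-Cahn (1984). Reading discounting as random termination is classical (see Sonin 2008). The pooling of low-probability items in Section 5.3 is inspired by Bhalgat et al. (2011) and Li and Yuan (2013). The main new step is Proposition 6, which bounds the interleaving.

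## 2 Model Description

There are $m$ products. Product $i$ has $n_i\ge1$ units and a finite menu of positive prices $p$, each with an unscaled demand intensity $\lambda_i(p)>0$. Its scale factor $\theta_i>0$ is unknown. The factors are independent and have known priors of finite support. Given these factors, $D_1,\dots,D_m$ are independent Poisson processes with rates $\theta_1,\dots,\theta_m$.

At time $t$ the retailer chooses prices $p_i(t)$ and shelf shares $u_i(t)\ge0$ with $\sum_iu_i(t)\le1$. The *exposure* and the cumulative sales of product $i$ are

$$I_i(t)=\int_0^tu_i(s)\,\lambda_i(p_i(s))\,ds,\qquad S_i(t)=\min\{n_i,\,D_i(I_i(t))\}.$$

The controls are predictable with respect to the sales history and may be randomized. At a stopping time $\tau$ the retailer leaves and collects $R\ge0$. For a discount rate $r>0$, the optimal value is

$$J^*=\sup\ \mathbb E\left[\sum_{i=1}^m\int_0^\tau e^{-rt}p_i(t)\,dS_i(t)+e^{-r\tau}R\right].\tag{1}$$

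Let $n$ be the total number of units, menu prices and support points. Let $B\ge1$ be the smallest number such that

$$1/B\le\theta\lambda_i(p)/r\le B$$

for every product $i$, menu price $p$ and possible value $\theta$ of $\theta_i$. Arithmetic operations, comparisons, evaluations of elementary functions and random draws count as one step each.

A *run* is an interval during which one product has the whole shelf and is managed by a rule chosen at time zero. The rule sets prices and ends the run using only that product's history, independent coins, and one number announced when the run starts.

**Theorem 1** *There are a computable function $f$ and an algorithm that, given an instance of (1) and $\varepsilon\in(0,1)$, produces a randomized policy with value at least $(1-\varepsilon)J^*$. Computing and executing the policy takes at most $f(\varepsilon)(nB)^{O(1)}$ steps. The policy displays each product in at most $O(\varepsilon^{-42})$ runs. The constants in both $O(\cdot)$ terms are absolute.*

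Proof: See Section 5.4. □

**Remarks.**

1. No regularity of the demand curves is needed, and they may differ across products.
2. A positive nonincreasing demand curve on a compact interval of positive prices can be replaced by a finite menu. Round each price down to a geometric grid of ratio $1+\varepsilon$, and reduce the shelf share so that exposure is unchanged. Revenue falls by a factor of at most $1+\varepsilon$.
3. Our $f$ is a tower of exponentials of height polynomial in $1/\varepsilon$. We have not optimized it or the exponent 42.

## 3 Shelf Rotation with Perfect Demand Information

Suppose that $\theta_i=n_i=r=1$ and $R=0$. The state is then the set $\mathcal S$ of unsold products. The optimality equation is linear in the shares and reduces to

$$V(\mathcal S)=\max_{i\in\mathcal S,\ p}\ \frac{\lambda_i(p)}{1+\lambda_i(p)}\big(p+V(\mathcal S\setminus\{i\})\big),\qquad V(\emptyset)=0.\tag{2}$$

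This asks for the best order in which to compose convex maps. Related ordering problems are NP-hard (Kawase et al. 2018, Agrawal et al. 2020). We record a version that matches the parameters of Theorem 1.

**Proposition 1** *Unless P = NP, no deterministic algorithm approximates $J^*$ within relative error $\varepsilon$ using a number of bit operations polynomial in the input length, $B$ and $1/\varepsilon$. This holds even for instances of the form (2).*

Proof: See Section A1 in Appendix A. □

## 4 Shelf Rotation with Incomplete Demand Information

After exposure $I$ and $k<n_i$ sales, the posterior of $\theta_i$ is proportional to the prior times $\theta^ke^{-\theta I}$. Measured in exposure, therefore, stock and beliefs evolve without reference to price. The following model isolates this property.

### 4.1 Paced Bandits

A *paced bandit* consists of independent arms. Each arm is a finite acyclic Markov chain with transition matrix $P$ that ends in a terminal state $\partial$. Every other state $x$ has a finite nonempty set of actions $(\rho,\beta)$, with $\rho\ge0$ and $0\le\beta\le1$.

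At each step the player retires, or chooses a nonterminal arm and an action. He collects $\rho$, all later rewards are multiplied by $\beta$, and the arm moves according to $P$ whatever the action. Stoppable bandits with finite acyclic arms and nonnegative rewards are a special case, since committing is an action with $\beta=0$.

Put $g_x(v)=\max_{(\rho,\beta)}(\rho+\beta v)$. If retirement pays $M\ge0$, the value at the joint state $\mathbf x$ satisfies

$$V(\mathbf x;M)=\max\Big\{M,\ \max_{i:\,x_i\ne\partial}g_{x_i}\big(P_iV(\mathbf x;M)\big)\Big\},\tag{3}$$

where $P_i$ averages over the next state of arm $i$. We write $\mathrm{OPT}$ for the initial value when $M=0$.

**Proposition 2** *Given an instance of (1) and $\varepsilon\in(0,1/2)$, one can build in $(nB/\varepsilon)^{O(1)}$ steps a paced bandit with $\mathrm{OPT}\ge(1-2\varepsilon)J^*$. It has one arm for each product and one for $R$. Each of its policies defines a shelf policy of at least the same value.*

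Proof: See Section A2 in Appendix A. □

We can now state the general result. Runs of an arm are defined as they were for products.

**Theorem 2** *There are a computable function $f$ and an algorithm that, given a paced bandit with $s$ states and actions in total and $\varepsilon\in(0,1)$, produces a randomized policy with value at least $(1-\varepsilon)\mathrm{OPT}$. Computing and executing it takes at most $f(\varepsilon)s^{O(1)}$ steps. It plays each arm in at most $O(\varepsilon^{-42})$ runs.*

Proof: See Section 5.4. □

### 4.2 Bounds

Let $\phi_x(M)$ be the value of a single arm in state $x$ with retirement reward $M$. This is the counterpart of the function $U$ of Araman and Caldentey. Put $e_x(M)=\phi_x(M)-M$, which is nonincreasing in $M$. We write $e_i(M)$ for its value at the initial state of arm $i$, and $\mathbf x_{-i}$ for the joint state without arm $i$.

**Lemma 1**

i) *$V(\mathbf x;M)\le V(\mathbf x_{-i};M)+e_{x_i}(M)$. Hence $V(\mathbf x;M)\le M+\sum_ie_{x_i}(M)$.*

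ii) *Play the arms of a set $\mathcal S$ in turn, each with its optimal single-arm policy for $M$, moving to the next arm in place of retiring. With no retirement reward, this earns at least $\min\{M,\sum_{i\in\mathcal S}e_i(M)\}$.*

Proof: See Section A3 in Appendix A. □

Call a paced bandit *bounded* if $\rho+\beta\le1$ for every action. All its values then lie in $[0,1]$ when $M\le1$. A general instance may owe much of its value to rare and very large rewards. Even so, an additive guarantee for bounded instances is enough.

**Proposition 3** *Given a paced bandit and $L\ge2$, one can build in polynomial time a bounded paced bandit with the following property. Any of its policies that is optimal within an additive $L^{-3}$ yields a policy for the original instance with value at least $(1-16/L)\mathrm{OPT}$, with no additional runs.*

Proof: See Section A4 in Appendix A. □

## 5 The Approximation Scheme

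In Sections 5.1–5.3 the bandit is bounded, and $\eta\le1/4$ is the reciprocal of an integer.

### 5.1 Prices as Acceptance Thresholds

The function $g_x$ is convex and piecewise linear. Let $\kappa_x=1-g_x(1)$. Let $\nu_x(y)$ be the jump in its slope at $y\in(0,1)$, and let $\nu_x(1)=g_x(1)-g_x'(1-)$, which is nonnegative because it is the reward of an action. Comparing slopes, and values at $1$, gives

$$g_x(v)=(1-\kappa_x)v+\sum_y\nu_x(y)(y-v)^+,\qquad 0\le v\le1.\tag{4}$$

Moreover, $h_x:=\kappa_x+\sum_y\nu_x(y)=1-g_x'(0+)\le1$.

Equation (4) describes an *offer game*. The player chooses an arm and a threshold $T$. The arm emits a *kill* with probability $\kappa_x$, an *offer* $y$ with probability $\nu_x(y)$, and a *blank* otherwise. A kill ends the game with payoff zero, and an offer $y\ge T$ ends it with payoff $y$. In all other cases the arm moves according to $P$, independently of its label. Retirement pays $M$.

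**Proposition 4** *For $M\in[0,1]$, the offer game has value function (3). Every policy for the game can be converted, step by step, into a bandit policy whose value is at least as large for every $M\in[0,1]$.*

Proof: See Section A5 in Appendix A. □

Kills and offers are called *events*. The *trace* of an arm is its sequence of states and labels when it is played to the end, with all offers declined and a kill sending it to $\partial$. Let $\Pi(x)$ be the expected number of events in a trace from $x$, so that

$$\Pi(x)=h_x+(1-\kappa_x)P\Pi(x),\qquad\Pi(\partial)=0.\tag{5}$$

We write $\operatorname{val}(G)$ for the optimal value of a game $G$. The next result makes events scarce, however many arms there are.

**Proposition 5** *In time polynomial in the size of the bandit and $1/\eta$, one can either find a policy of value at least $1-\eta$ with at most one run per arm, or build a random offer game $G$, with retirement reward in $[0,1]$, such that:*

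i) *$\mathbb E\operatorname{val}(G)\ge\mathrm{OPT}-2\eta$.*

ii) *A policy of value $v$ for $G$ yields a bandit policy of value at least $v-2\eta$. Arms that are absent from $G$ receive at most one run.*

iii) *For every realization of $G$, the expected number of events in all its traces together is at most $C:=4/\eta^3$, and $\Pi(x)>0$ for $x\ne\partial$.*

Proof: See Section A6 in Appendix A. □

### 5.2 A Bounded Number of Runs

An optimal policy for $G$ may still switch arms after every blank, because blanks come with changes of state. We let each arm decide when it may be interrupted. Set

$$\delta=\frac{\eta^4}{7C^2},\qquad K=\frac{2C}{\delta\eta}=896\,\eta^{-14}.$$

Each nonterminal state $x$ that an arm visits is *marked*, independently, with probability

$$c_x=\frac{h_x}{h_x+\delta\,\Pi(x)}.\tag{6}$$

Thus an arm tends to pause just before a step that accounts for an appreciable part of its remaining events.

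In the *run game* $G_K$, the player retires or chooses an arm and a threshold in $\{0,\eta,\dots,1\}$. The arm takes one step, and then continues until it emits an event or reaches a marked state or $\partial$. The player observes only the last label and the resulting state. Offers are rounded down to multiples of $\eta$, and an arm is sent to $\partial$ after $K$ runs. The law of a run can be computed by backward recursion. Every policy for $G_K$ earns at least as much in $G$.

**Proposition 6** *$\operatorname{val}(G_K)\ge\operatorname{val}(G)-7\eta$.*

Proof: See Section A7 in Appendix A. □

The proof plays the arms slightly ahead of an optimal policy. This does harm only if an event has been uncovered early at one of a few important moments. Rule (6) makes that unlikely for all arms at once.

### 5.3 Pooling

The run game has bounded depth but arbitrarily many arms. Working backward from the last run, we replace arms that are unlikely to matter by a few randomly issued tokens. When the policy plays a token, we play a batch of real arms in its place.

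**Proposition 7** *A randomized policy for $G_K$ with value at least $\operatorname{val}(G_K)-6\eta$ can be computed and executed in $f_0(\eta)s^{O(1)}$ steps, where $f_0$ is computable and $s$ is the size of the bandit.*

Proof: See Section A8 in Appendix A. □

### 5.4 The Algorithm

<u>Algorithm-S:</u>

Step 1) Normalization: Set $L=\lceil16/\varepsilon\rceil$ and $\eta=1/(17L^3)$. Build the bounded bandit of Proposition 3.

Step 2) Pruning: Apply Proposition 5. If it returns a policy, go to Step 4. Otherwise build $G_K$ from $G$.

Step 3) Pooling: Compute the policy of Proposition 7.

Step 4) Execution: Convert the policy back to the original bandit.

*Proof of Theorems 1 and 2:* By Propositions 5–7, the loss in the bounded bandit is at most $(2+2+7+6)\eta=L^{-3}$. Proposition 3 then gives value at least $(1-\varepsilon)\mathrm{OPT}$. Each arm has at most $K=O(\varepsilon^{-42})$ runs. Within a run, the conversions use only the arm's own history, coins and the announced threshold. The running time is the sum of those in the propositions. This proves Theorem 2. Theorem 1 follows by applying Proposition 2 and Theorem 2, each with accuracy $\varepsilon/3$. □

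## 6 Concluding Remarks

We have shown that the problem behind the opportunity cost of Araman and Caldentey, formulated as (1), admits an efficient approximation scheme. A bounded number of displays per product recovers almost all of the optimal revenue.

The result concerns structure and complexity, and Algorithm-S is not practical as it stands. The tower in its running time comes entirely from pooling, so a different treatment of the run game might remove it. The analysis also uses independent demands, nonnegative rewards, and a shelf that one product may occupy in full. Substitution, procurement costs and limits on a product's shelf share are not covered.

## APPENDIX A: Main Proofs

We use a standard consequence of backward induction, which we call the *side information principle*. In a finite acyclic decision process, extra observations cannot raise the optimal value if, given those observations, the law of the next outcome still depends only on the current state and action.

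### A1. Proof of Proposition 1

We reduce from 3-Partition. Given integers $a_1,\dots,a_{3k}\in(b/4,b/2)$ with sum $kb$, the question is whether they split into $k$ groups of sum $b$. This is NP-hard even when $b$ is polynomial in $k$ (Garey and Johnson 1979).

Put $Z=k(b+1)$. A product of *size* $a$ has menu entries indexed by integers $q$, with

$$p=\frac{2aq+a^2-a}{q^2},\qquad\lambda=\frac{q^2}{2aq+a^2}.$$

For each $a_j$, create a product of that size with all entries $q=1,\dots,Z$. For $j=1,\dots,k-1$, create a separator of size $1$ with the single entry $q=j(b+1)$. Then $B\le3Z^2$.

In the coordinate $z=1/(1-v)$, the map $v\mapsto\frac{\lambda}{1+\lambda}(p+v)$ becomes

$$z\mapsto z+a-\frac{a(z-q)^2}{az+q^2}.$$

Recursion (2) composes one such map per product, starting from $z=1$. The result is at most $Z$, with equality exactly when $q=z$ at every step. This is possible if and only if the separators can divide the other products into groups of total size $b$. In that case $J^*=1-1/Z$.

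Otherwise, consider the first step with $q\ne z$. There $z$ is an integer, so the subtracted term is at least $1/(2Z^2)$. Later steps add at most their sizes. Hence $J^*\le1-1/Z-1/(2Z^4)$, and accuracy $1/(5Z^4)$ distinguishes the two cases. □

### A2. Proof of Proposition 2

*Construction.* Put $H=\ln(B(B+1)/\varepsilon)$, $\iota=\varepsilon/(m+3)$ and $\Delta_i=\iota\min_p\lambda_i(p)/(rB)$. Divide the exposure axis of product $i$ into cells of length $\Delta_i$. Then $\theta_i\Delta_i\le\iota$. With the whole shelf, a cell takes time $\Delta_i/\lambda_i(p)\le\iota/r$. Intensities within a menu differ by a factor of at most $B^2$, so at most $\lceil B^3H/\iota\rceil$ cells are entered by time $H/r$. Keep one cell more than this.

The state of arm $i$ consists of the numbers of completed cells and of units sold. The arm is terminal when cells or units run out. This state determines the posterior, and hence the law of sales in the next cell, whatever the price. Price $p$ gives the action

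$$\beta=e^{-r\Delta_i/\lambda_i(p)},\qquad\rho=\beta\,p\;\mathbb E[\text{units sold in the next cell}].$$

Add an arm with the single action $(R,0)$. A bandit policy is a shelf policy whose revenue is credited at the ends of cells, which can only understate it.

*Truncation.* Let $\bar p$ be the largest price. Selling one unit at that price shows that $J^*\ge\bar p/(B+1)$. Expected discounted sales revenue after time $H/r$ is at most $e^{-H}B\bar p\le\varepsilon J^*$, and collecting $R$ earlier does no harm. It therefore suffices to match, up to a factor $1-\varepsilon$, any shelf policy $\pi$ with $\tau\le H/r$.

*Imitation.* Draw an independent uniform point in every cell. First play the initial cell of each product. Then replay $\pi$ on paper. When the paper exposure of a product reaches the point in one cell, play its next cell at the price that $\pi$ is charging, unless the product is sold out. When $\pi$ stops, collect $R$. The replay needs only sales data from cells already played. By the side information principle, its value is at most $\mathrm{OPT}$.

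Condition on the scale factors, the processes $D_i$ and the coins of $\pi$. The expected number of triggers for product $i$ during $dt$ is $dI_i(t)/\Delta_i$. Given a trigger at paper time $t$, the cells triggered earlier by other points have expected total duration at most

$$\sum_j\int_0^t\frac{\Delta_j}{\lambda_j(p_j(s))}\,\frac{dI_j(s)}{\Delta_j}=\sum_j\int_0^tu_j(s)\,ds\le t.$$

The initial cells and the triggered cell add at most $(m+1)\iota/r$. By Jensen's inequality, the expected discount factor at the end of the triggered cell is at least $e^{-(m+1)\iota}e^{-rt}$. The same bound applies to $R$ at $t=\tau$.

Let $A_i(t)$ be the event that product $i$ is in stock on paper at $t$, and that the first jump of $D_i$ after $I_i(t)$ lies in the following cell. On this event the triggered cell makes a sale. Thus expected sales revenue is at least

$$e^{-(m+1)\iota}\,\mathbb E\sum_i\int_0^\tau e^{-rt}p_i(t)\mathbf 1_{A_i(t)}\frac{dI_i(t)}{\Delta_i}.$$

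Given the scale factors and the paper history at $t$, the probability of $A_i(t)$ is at least $e^{-2\iota}\theta_i\Delta_i\mathbf 1\{S_i(t)<n_i\}$. Since $\theta_i\mathbf 1\{S_i(t)<n_i\}\,dI_i(t)$ is the compensator of $dS_i(t)$, the imitation earns at least $e^{-(m+3)\iota}\ge1-\varepsilon$ times the value of $\pi$. □

### A3. Proof of Lemma 1

For (i), use backward induction in (3) and the fact that each $g_x$ is nondecreasing and 1-Lipschitz. Write $V_{-i}=V(\mathbf x_{-i};M)\ge M$. Playing arm $i$ gives at most

$$g_{x_i}(V_{-i}+Pe)\le g_{x_i}(M+Pe)+V_{-i}-M\le V_{-i}+e_{x_i},$$

where $Pe$ is the mean of $e$ at the next state. Playing $j\ne i$ gives at most $g_{x_j}(P_jV_{-i}+e_{x_i})\le V_{-i}+e_{x_i}$. Retiring gives $M\le V_{-i}$.

For (ii), let $d_i$ be the expected discount factor when the policy for arm $i$ retires. Its expected reward before retirement is $e_i(M)+M(1-d_i)$. Put $d=\prod_{i\in\mathcal S}d_i$. By independence, the total reward is

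$$\sum_{i\in\mathcal S}\Big(\prod_{j\in\mathcal S,\,j<i}d_j\Big)\big(e_i(M)+M(1-d_i)\big)\ge d\sum_{i\in\mathcal S}e_i(M)+(1-d)M.\qquad\square$$

### A4. Proof of Proposition 3

*Scaling.* Let $\phi^*=\max_ie_i(0)\le\mathrm{OPT}$. If $\phi^*=0$, then $\mathrm{OPT}=0$ and there is nothing to prove. Otherwise take the first $M\in\{\phi^*,2\phi^*,4\phi^*,\dots\}$ with $\sum_ie_i(M)\le M$. The number of trials is logarithmic in the number of arms. Lemma 1 gives $M/2\le\mathrm{OPT}\le2M$. Rescale rewards so that $M=1$.

Define $Q(\mathbf x)=\prod_i\phi_{x_i}(1)$, and let $Q_{-i}$ omit factor $i$. Initially $Q\le\exp(\sum_ie_i(1))<3$. By Lemma 1, $V(\mathbf x_{-i};0)\le Q_{-i}$. Every action of arm $i$ satisfies $\rho+\beta P\phi(1)\le\phi_{x_i}(1)$, and hence $\rho Q_{-i}+\beta P_iQ\le Q$.

Let $i_t$ be the arm played at step $t$, and let $\Gamma_t$ be the product of the discount factors before that step. For any policy and stopping time $\sigma$, it follows that

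$$\mathbb E\Big[\sum_{t<\sigma}\Gamma_t\rho_tQ_{-i_t}(\mathbf x_t)+\Gamma_\sigma Q(\mathbf x_\sigma)\Big]\le3.\tag{a1}$$

*Large states.* Call $x$ large if $\phi_x(0)>L$. No initial state is large, since $\mathrm{OPT}\le2\le L$. Modify an optimal policy as follows. When an arm $i$ first enters a large state, play that arm alone, optimally, and then retire. By Lemma 1, the continuation loss is at most $V(\mathbf x_{-i};0)\le Q_{-i}\le Q/L$. By (a1), the expected loss is at most $3/L$.

Policies with this behavior are the policies of another paced bandit. Remove the large states and replace each action by

$$\rho'=\rho+\beta\sum_{x'\text{ large}}P(x,x')\phi_{x'}(0),\qquad\beta'=\beta\sum_{x'\text{ not large}}P(x,x').$$

Condition the transition on avoiding large states, sending it to $\partial$ if that has probability zero. In the new bandit, $\rho'\le\phi_x(0)\le L$, and the value satisfies $V'\le L+Q_{-i}$ for every $i$. Inequality (a1) still holds with the same $Q$, because $\phi_{x'}(0)\le\phi_{x'}(1)$.

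*Additional discounting.* Replace $\beta'$ by $\beta''=\beta'(1-\rho'/L^2)$. This multiplies $\Gamma_t$ by at least $1-L^{-2}\sum_{k<t}\rho'_k$. A policy that was optimal for $(\rho',\beta')$ therefore loses at most

$$L^{-2}\,\mathbb E\sum_k\Gamma_k\rho'_kV'(\mathbf x_k)\le L^{-2}\,\mathbb E\sum_k\Gamma_k\rho'_k(L+Q_{-i_k})\le\frac{2L+3}{L^2}\le\frac4L.$$

The actions $(\rho'/L^2,\beta'')$ define a bounded bandit. Each of its policies earns at least $L^2$ times its value in the original instance, where entering a large state only prolongs the current run. An error of $L^{-3}$ thus gives a total loss of at most $8/L\le16\,\mathrm{OPT}/L$. □

### A5. Proof of Proposition 4

With threshold $T$ and expected continuation value $v$, a step of the game is worth

$$\ell_T(v)=(1-\kappa_x)v+\sum_{y\ge T}\nu_x(y)(y-v).$$

The maximum over $T$ is $g_x(v)$, which proves the first claim.

For $T\le1$, the line $\ell_T$ is one of the pieces of $g_x$ on $[0,1]$, so it equals $\rho+\beta v$ for some action. For $T>1$, we have $\ell_T\le\ell_1$ on $[0,1]$.

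When the game policy announces $T$, take the action corresponding to $\ell_{\min\{T,1\}}$. Report to the game policy the observed next state and a simulated label, drawn conditionally on the game continuing. If continuation has probability zero, retire after this step. All continuation values lie in $[0,1]$, and each $\ell_T$ is nondecreasing. Backward induction gives the second claim. □

### A6. Proof of Proposition 5

*A reserve.* Let $M_0$ be the smallest nonnegative multiple of $\eta$ with $\sum_ie_i(M_0)\le2/\eta$. Since $e_i(1)=0$, we have $M_0\le1$.

If $M_0>0$, the numbers $e_i(M_0-\eta)\le1$ sum to more than $2/\eta$. Greedily form $1/\eta$ disjoint groups of arms, each with sum in $[1,2)$, and reserve one group uniformly at random. By Lemma 1, the reserve can earn at least $M_0-\eta$ with at most one run per arm. If $M_0=1$, we are done. If $M_0=0$, reserve nothing.

Put $M=M_0+\eta\le1$. Consider the offer game on the unreserved arms with retirement reward $M$. Its expected value is at least $\mathrm{OPT}-\eta$. Indeed, the reserve supplies on average at most $\eta\,\mathrm{OPT}$ of the reward of an optimal bandit policy, and simulating the reserve instead of playing it can only increase the other discounted rewards. In the opposite direction, playing the reserve upon retirement earns at least $M-2\eta$.

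*Pruning.* Define $\psi$ backward from $\psi_\partial=M$. At state $x$, put $\bar\psi_x=\sum_{x'}P(x,x')\psi_{x'}$, and turn every offer $y\le\bar\psi_x+\eta$ into a blank. Let $\hat g_x$ be the right side of (4) with only the retained offers, and set $\psi_x=\max\{M,\hat g_x(\bar\psi_x)\}$. Thus $\psi$ is the single-arm value after pruning.

Let $\hat V$ be the joint value after pruning, and use the right side of (4) to define $g_x$ beyond $1$. We claim that $V\le\hat V+\eta$. With $v=P_i\hat V\ge\bar\psi_{x_i}$, induction gives

$$g_{x_i}(P_iV)\le g_{x_i}(v+\eta)=\hat g_{x_i}(v+\eta)\le\hat g_{x_i}(v)+\eta,$$

which proves the claim.

Now identify with $\partial$ every state with $\psi_x=M$. This leaves $\hat V$ unchanged by Lemma 1(i), whose proof applies to $\hat g$. The result is $G$, and (i) follows.

To execute a policy for $G$, raise its threshold at each step just enough to decline the deleted offers. They are smaller than all retained offers at that state. Proposition 4 and the reserve then give (ii).

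*Counting events.* Fix an arm $i$ of $G$. Let $\psi$ be its initial value, and let $k$ be the probability that its trace contains a kill. Expanding the recursion for $\psi$ along the trace gives

$$\psi=M(1-k)+\mathbb E\sum_{\text{offers}}(y-\bar\psi_x).$$

Each term in the sum exceeds $\eta$. So the expected number of offers is at most $(\psi-M+k)/\eta$.

The policy that plays this arm to the end and accepts any retained offer attains $\psi$. It retires with probability at most $1-k$. Evaluating it with retirement reward $M_0$ gives $M_0+e_i(M_0)\ge\psi-\eta(1-k)$, that is,

$$e_i(M_0)\ge(\psi-M)+\eta k.$$

The arm therefore has on average at most $e_i(M_0)/\eta^2$ offers and $e_i(M_0)/\eta$ kills. Summing over arms gives at most $4/\eta^3$ events. Finally, a state with $\Pi(x)=0$ has $\psi_x=M$, so it is terminal. □

### A7. Proof of Proposition 6

Draw all traces and marks in advance. Let $V$ be the value function of $G$, and fix an optimal Markov rule for choosing arms and retiring.

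The *reference path* follows this rule along the traces. It declines all offers and carries on after kills, until the rule retires at a time $\tau$. Let $\mathcal F_t$ contain the labels and states it has read before step $t$, including the current state $\mathbf x_t$, but no marks.

For $t<\tau$, let $i_t$ be the arm chosen, let $h_t$ be its event probability, and put $W_t=P_{i_t}V(\mathbf x_t)$. For $t\ge\tau$, put $h_t=0$, $W_t=M$ and $\mathbf x_t=\mathbf x_\tau$. Then $W_t\in[0,1]$ and $\mathbb E\sum_th_t\le C$.

*The threshold needs few revisions.* By (4), $|V(\mathbf x_t)-W_t|\le h_t$. Also $|\mathbb E[V(\mathbf x_{t+1})\mid\mathcal F_t]-W_t|\le h_t$, since only a kill alters the transition. Consequently,

$$\mathbb E\sum_t\big|\mathbb E[W_{t+1}-W_t\mid\mathcal F_t]\big|\le2C.\tag{a2}$$

Put $\sigma_0=0$. Let $\sigma_{k+1}$ be the first $t>\sigma_k$ with $|W_t-W_{\sigma_k}|>\eta$, and call it a *revision*. If there is none, put $\sigma_{k+1}=\tau$. With $Y_k=W_{\sigma_{k+1}}-W_{\sigma_k}$, we have

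$$\sum_kY_k^2=W_\tau^2-W_0^2-2\sum_kW_{\sigma_k}Y_k.$$

By (a2), the expectation is at most $1+4C$. So the expected number of revisions is at most $(1+4C)/\eta^2$.

For $\sigma_k\le t<\sigma_{k+1}$, let $T_t$ be $(W_{\sigma_k}-\eta)^+$ rounded down to a multiple of $\eta$. Then $W_t-3\eta\le T_t\le W_t$. Let $\pi$ follow the reference path with thresholds $T_t$ until the game ends. Its loss at step $t$, relative to the optimality equation, is

$$\sum_{T_t\le y<W_t}\nu_{x_{i_t}}(y)(W_t-y).$$

This is at most $3\eta$ times the probability of accepting at that step. At most one offer is ever accepted, so $\pi$ earns at least $\operatorname{val}(G)-3\eta$.

*Events are rarely uncovered early.* Call an arm *exposed* at time $t$ if the unread part of its trace emits an event before meeting any marked state, the current state included. If the arm is in state $x$, the conditional probability $q(x)$ of this given $\mathcal F_t$ satisfies

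$$q(x)=(1-c_x)\big(h_x+(1-h_x)Pq(x)\big),\qquad q(\partial)=0.$$

By (5), $(1-h_x)P\Pi(x)\le\Pi(x)$. Backward induction and (6) therefore give

$$q(x)\le(1-c_x)\big(h_x+\delta\Pi(x)\big)=\delta\Pi(x).$$

Along the reference path, the sum of $\Pi$ over the current states of all arms is a nonnegative supermartingale that starts at or below $C$. Hence, at any stopping time of $(\mathcal F_t)$, the probability that some arm is exposed is at most $\delta C$.

Call a time *critical* if it is a revision, if it immediately follows the reading of an event, or if it is $\tau$. The successive critical times are stopping times, and their expected number is at most $7C/\eta^2$. By Markov's inequality, there are more than $7C/\eta^3$ of them with probability at most $\eta$. The probability that some arm is exposed at some critical time is thus at most

$$\eta+\frac{7C}{\eta^3}\,\delta C=2\eta.\tag{a3}$$

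*Imitation by runs.* Replay the reference path. Whenever it needs, at time $t$, a step that has not yet been revealed, start a run of that arm with threshold $T_t$. Retire when the path does. To compare this policy with $\pi$, extend both beyond any event that would end the game.

Suppose that no arm is exposed at a critical time. Consider an event revealed by a run started at time $t$. Its arm is exposed at every later time, up to and including the time $t'\ge t$ at which the reference path reads that event. Since $\tau$ is critical, such a $t'<\tau$ exists, and $(t,t']$ contains no critical time.

It follows that $T_{t'}=T_t$, and that no event is read at steps $t,\dots,t'-1$. So the runs reveal exactly the events that the reference path reads, in the same order and against the same thresholds. The two policies then have the same payoff. By (a3), the imitation loses at most $2\eta$. Rounding offers down changes no acceptance decision and loses at most another $\eta$.

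*Truncation at $K$ runs.* Count the pairs consisting of a marked state and an event emitted at or after that state in the same trace. Their expected number is

$$\mathbb E\sum_{x\text{ in traces}}c_x\Pi(x)\le\frac1\delta\,\mathbb E\sum_{x\text{ in traces}}h_x\le\frac C\delta.$$

Suppose some arm emits an event after its $K$th run. Each of its first $K$ runs ended at an event or a mark, so the numbers of events and pairs sum to at least $K$. This has probability at most $2C/(\delta K)=\eta$. Simulating all runs after the $K$th, instead of playing them, therefore loses at most $\eta$.

The total loss is $7\eta$. Our policy observes details within runs that $G_K$ does not display. By the side information principle, its value is still at most $\operatorname{val}(G_K)$. □

### A8. Proof of Proposition 7

A *node* in layer $k$ is a nonterminal state of an arm that has completed $k$ runs. Playing it produces an *outcome*: a label, together with a node of layer $k+1$ or $\partial$. There are at most $1/\eta+3$ labels. Call the outcome $(\text{blank},\partial)$ *idle*.

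Put $\zeta=\eta/K$. We build games $G_{K-1},\dots,G_0$ in turn. In $G_k$, the nodes in layers $k$ and beyond belong to a list of *standard* nodes shared by all arms. The expected number of traces that reach a node of layer $k$ is at most an integer $N_k$. The list and $N_k$ depend only on $\eta$ and $k$. We start with an empty list and $N_K=0$. Suppose that $G_{k+1}$ has been built.

*Rounding.* Describe a node of layer $k$ by its *weight* $w$, the probability of a non-idle outcome, and by the conditional law $\mu$ of that outcome (arbitrary if $w=0$). A non-idle outcome contains an event or a node of layer $k+1$. The labels in layers up to $k$ have the same law as in $G_K$. So the expected total weight of the layer-$k$ nodes in all traces is at most $C_k=C+N_{k+1}$.

Put $\xi=\zeta/C_k$. The set of possible non-idle outcomes is finite and depends only on $\eta$ and $k$. Choose a finite $\xi$-net $\mathcal N$, in total variation, of the distributions on this set. Then choose $\gamma\le1/4$, the reciprocal of an integer, such that

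$$|\mathcal N|\big(2\sqrt{5\gamma C_k}+2\gamma\big)\le\zeta.\tag{a4}$$

Round each $\mu$ to $\mathcal N$. If $w\ge\gamma$, also round $w$ down to a multiple of $\gamma\xi$. It remains at least $\gamma$, because $1/\xi$ is an integer. Call the resulting game $G'$.

The outcome law of each node has moved by at most $2\xi w$ in total variation. Couple the old and new outcomes maximally, and retire if they differ. This transfers policies between $G_{k+1}$ and $G'$, in either direction, with loss at most $2\xi C_k=2\zeta$.

*Tokens.* The standard nodes of layer $k$ are the pairs $(w,\mu)$ with $\mu\in\mathcal N$ and $w\in[\gamma,1]$ a multiple of $\gamma\xi$. Call a node *light* if $w<\gamma$. To obtain $G_k$, replace each arrival at a light node $(w,\mu)$ by a lottery. With probability $w/\gamma$ the arm moves to the standard node $(\gamma,\mu)$, which we then call a *token*. Otherwise it moves to $\partial$. In layer $0$ the lotteries are drawn at the start. We may take $N_k=C_k/\gamma$.

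We have $\operatorname{val}(G_k)\ge\operatorname{val}(G')$. To see this, tell the player of $G_k$ which node was replaced, which is side information. He follows an optimal policy for $G'$ and ignores the lottery until that policy plays the light node. Then he plays the token if there is one, and reports an idle outcome otherwise. The reported outcome has the correct law. Hence

$$\operatorname{val}(G_k)\ge\operatorname{val}(G_{k+1})-2\zeta.\tag{a5}$$

*Serving tokens.* We now execute in $G'$ an arbitrary policy for $G_k$. Each virtual arm, except while it is a token, is represented by a real arm at the same node. When a real arm reaches a light node $(w,\mu)$, put it in a pool indexed by $\mu$, and draw the lottery for the virtual arm. When the policy plays a token $(\gamma,\mu)$, there are two cases.

- *The pool satisfies $1-\prod(1-w)\ge\gamma$.* Take its shortest initial segment for which $\alpha=1-\prod(1-w)\ge\gamma$. Then $\alpha<2\gamma$. With probability $\gamma/\alpha$, play these arms in turn with the announced threshold, stopping at the first non-idle outcome. Played arms leave the pool. If a non-idle outcome occurs, report it, and let its arm represent the virtual arm from then on. Otherwise report an idle outcome. We say that the request is *served*.
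- *The pool is too small.* We call this a *shortage*. Give up and retire with probability $\gamma$, and report an idle outcome otherwise.

A served request is non-idle with probability exactly $\gamma$, and its outcome then has law $\mu$. At a shortage, giving up can be coupled with a non-idle outcome. So the execution agrees with $G_k$ unless it gives up, which has probability $\gamma\,\mathbb E[\text{number of shortages}]$.

Fix a pool. At any moment, let $A$ be the weight deposited, $N$ the number of tokens issued, $U$ the weight played, and $F$ the number of served requests. Then

$$Z=(\gamma N-A)+(U-\gamma F)$$

is a martingale. A deposit of weight $w$ gives a centered increment of variance at most $\gamma w$. In a served request, the expected weight played equals the expected number of non-idle outcomes, which is $\gamma$. The weight played is at most $-\ln(1-\alpha)\le4\gamma$, so this increment is centered with variance at most $4\gamma^2$.

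At the end of play, $\gamma\,\mathbb EF\le\gamma\,\mathbb EN=\mathbb EA\le C_k$. Thus $\mathbb EZ^2\le5\gamma C_k$, and Doob's inequality gives $\mathbb E\sup Z\le2\sqrt{5\gamma C_k}$.

At a shortage, the weight in the pool is $A-U\le-\ln(1-\gamma)\le2\gamma$. The number of shortages so far is at most $N-F$, and

$$\gamma(N-F)=Z+(A-U)\le\sup Z+2\gamma.$$

Apply this at the last shortage and sum over the pools. By (a4), the execution gives up with probability at most $\zeta$. Together with the rounding, every policy for $G_k$ transfers to $G_{k+1}$ with loss at most $3\zeta$.

*Solving $G_0$.* Draw the initial lotteries. With probability at least $1-\eta$, at most $N_0/\eta$ arms are nonterminal. In that case the size of the game depends only on $\eta$, and we solve it by dynamic programming. Otherwise we retire.

By (a5), $\operatorname{val}(G_0)\ge\operatorname{val}(G_K)-2\eta$. The $K$ transfers lose at most $3\eta$, so the total loss is at most $6\eta$. Each of the $K$ nested executions makes at most $K$ moves per arm. Each move, and each rounding, takes a number of steps polynomial in $s$ times a computable function of $\eta$. □
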